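# Hyperplane Queries Can Be Harder than Point Queries in Uniformly Convex Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for database points near a *hyperplane* query when distance is measured in a general norm. In the Euclidean unit ball, hashing solves this problem to any fixed additive error in sub-linear time. We show that this does not extend to all uniformly convex norms. We construct norms on $\mathbb R^d$, uniformly convex and smooth independently of $d$, in which point queries in the unit ball can be hashed with dimension-free parameters, but hyperplane queries cannot. Even to separate distance $d^{-1/16}$ from a fixed constant, a hyperplane hash needs exponent $1-o(1)$, unless its collision probabilities fall below $\exp(-d^{1/4}/20)$. For $d\le N\le\exp(d^{1/4}/10)$ points, an arbitrary data structure with $m$ cells needs $\Omega(d^{1/4}/\log m)$ probes unless it reads $\Omega(N)$ bits. These bounds are unconditional. The norms come from a random construction of exponential size, and computation is free in all our models. The construction also answers two questions in Banach space geometry: a uniformly convex space need not be uniformly curved, and its $m$-dimensional subspaces can be at distance $\Omega(\sqrt{m/\log m})$ from Euclidean space.

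## 1 Introduction

Margin-based active learning repeatedly asks for the unlabeled point closest to the current decision boundary [2]. Jain, Vijayanarasimhan and Grauman [1] showed how to avoid scanning the pool for this point. They gave a hash function for hyperplane queries, and an embedding that turns a hyperplane query into a point query. In the Euclidean unit ball, and at fixed accuracy, the two kinds of search can therefore be handled by the same tools.

Large-margin learning is not tied to Euclidean geometry. It has dimension-free guarantees in every uniformly convex space [3], and the distance to a hyperplane has the same simple formula in every norm. This raises two questions about the scope of [1]. If a norm is convex enough for learning, can its hyperplanes be hashed? And if its points can be hashed, must its hyperplanes be hashable too?

We answer both questions negatively with one family of norms (Theorem 4.1). No standard example would do: we also show that hyperplane hashing extends to the $\ell_p$ and Schatten-$p$ norms for $1<p<\infty$, and to uniformly convex absolute norms. Our main tool is a factorization theorem (Theorem 3.8). If the small submatrices of a matrix have small spectral norm, then its entries are the values of bounded linear functionals on bounded vectors in a uniformly convex space. We use it to magnify a Euclidean correlation of $d^{-3/8}$, too faint for hashing to detect, into a constant distance.

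The same theorem gives short negative answers to a question of Pisier and to a question about the distance to Euclidean space (Theorem 4.2). To our knowledge, both were open.

## 2 Related Work

We review earlier work on hyperplane search, on search in general norms, and on the geometry that we use.

**Hyperplane search.** The hash functions of [1] were improved in [4]. Aumüller et al. [5] obtain query exponent $(1-\alpha^2)/(1+\alpha^2)$ for separating inner product $0$ from magnitude $\alpha$ on the Euclidean sphere. Existing hardness results for related search problems let the accuracy tend to zero [6], or encode set containment [7], which pairs $\ell_1$ with $\ell_\infty$. In our lower bounds the accuracy and the modulus of convexity are both fixed.

**Search in general norms.** Andoni et al. [8] derive data structures for point queries from nonlinear spectral gaps. The closest work to our problem is by Andoni, Błasiok and Filtser [9], who study the communication needed to estimate $\langle w,x\rangle$ when $x$ and $w$ lie in dual unit balls. Their upper bounds cover symmetric norms and polytopes of small extension complexity.

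**Geometry of Banach spaces.** Following a question of Lafforgue, Pisier [10] introduced *uniformly curved* spaces. He showed that they can be renormed to be uniformly convex, and left the converse open. Milman and Wolfson [11] showed that in a space of nontrivial type, and hence in any uniformly convex space, $m$-dimensional subspaces are at Banach–Mazur distance $o(\sqrt m)$ from $\ell_2^m$. Whether this improves to $O(m^\beta)$ for some $\beta<1/2$ is a long-standing question [12, 13].

**Borrowed techniques.** Our space is a twisted sum, a construction due to Enflo, Lindenstrauss and Pisier [14], Kalton [15], and Kalton and Peck [16]. What is new is the twisting map, obtained by clipping the output of a matrix. Our lower bounds follow established patterns: expansion for hashing [17, 18], a union bound for data-dependent hashing [19], and asymmetric communication for general data structures [20].

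## 3 Approach

Let $X$ be a norm on $\mathbb R^d$. The database consists of $N$ points in its unit ball. A hyperplane query $\{x:\langle w,x\rangle=b\}$ is at distance

$$|\langle w,x\rangle-b|\,/\,\|w\|_* \tag{1}$$

from a point $x$, where $\|\cdot\|_*$ is the dual norm. A point query is a point of the unit ball. For either kind, the **$(r,R)$-search problem** promises a database point within distance $r$ of the query. It asks for the index of a point within distance $R$, with success probability at least $2/3$.

After the background, Sec. 3.2 gives the positive results. Sec. 3.3 proves the factorization theorem, Sec. 3.4 constructs the hard instance, and Sec. 3.5 combines them. The letters $c,C$ denote positive constants independent of $d$ and $N$.

### 3.1 Background: Hashing and Uniform Convexity

As in [1], points and queries may be hashed by different functions.

**Definition 3.1.** *A distribution over pairs $(h,h')$ is $(r,R,p_1,p_2)$-sensitive if, for every point $x$ and query $q$, the probability that $h(x)=h'(q)$ is at least $p_1$ when their distance is at most $r$, and at most $p_2$ when it exceeds $R$.*

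When $p_1>p_2$ are constants, the standard construction [21] answers a query by inspecting $O(N^\rho)$ buckets and points in expectation, where $\rho=\log p_1/\log p_2$.

We use two broader models.

- A **bucket scheme** [18] is a random list of pairs (a set of queries, a set of points), chosen independently of the database. Each bucket stores the database points in its point set. A query scans all buckets whose query set contains it, and must find its answer there. Its cost is the number of buckets and entries scanned.
- A **cell-probe structure** is an arbitrary table of $m$ cells of $\omega$ bits, from which a query adaptively reads $t$ cells.

Shared randomness and all computation, including computation with the norm, are free.

A norm is *uniformly convex* if for each $\epsilon>0$ there is $\delta>0$ such that $\|x\|,\|y\|\le1$ and $\|x-y\|\ge\epsilon$ imply $\|(x+y)/2\|\le1-\delta$. The function $\delta(\epsilon)$ is its modulus of convexity. A norm is *uniformly smooth* if its dual is uniformly convex. Subspaces and quotients inherit both properties with the same bounds. An $\ell_2$-sum of spaces with a common modulus is uniformly convex [22].

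A *quasi-norm* satisfies the triangle inequality up to a constant factor.

**Fact 3.2.** *Let $E$ be a complete quasi-normed space with a closed subspace $Y$, such that $Y$ and $E/Y$ are uniformly convex Banach spaces. Then the quasi-norm of $E$ is equivalent to a uniformly convex and uniformly smooth norm.*

Indeed, $E$ is isomorphic to a Banach space by [15], is superreflexive by [14], and can then be renormed by [23, 24].

We also need complex interpolation [25]. Let $W_0,W_1$ be norms on $\mathbb C^m$ and $0<\theta<1$. The norm of $x$ in $[W_0,W_1]_\theta$ is the infimum of

$$\max\Big\{\sup_s\|f(is)\|_{W_0},\ \sup_s\|f(1+is)\|_{W_1}\Big\}$$

over bounded continuous $f$ on the strip $0\le\operatorname{Re}\zeta\le1$, analytic inside, with $f(\theta)=x$.

**Fact 3.3** [25, 26]. *The interpolated norm is at most $\|x\|_{W_0}^{1-\theta}\|x\|_{W_1}^{\theta}$, and operator norms obey the analogous bound. Interpolation commutes with duality and with $\ell_2$-sums. If $W_1$ is Euclidean, then $[W_0,W_1]_\theta$ has a modulus of convexity depending only on $\theta$.*

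We call a real subspace of such a space, with $W_1$ Euclidean, **$\theta$-Hilbertian**.

### 3.2 Hashing in Interpolation Norms

The next lemma is a dual form of the observation, recorded in [10], that $\theta$-Hilbertian spaces are uniformly curved.

**Lemma 3.4.** *Let $X$ be $\theta$-Hilbertian and $0<\delta\le1$. There are maps $\alpha,\beta$ from the unit balls of $X^*$ and $X$ to a real Hilbert space, with squared lengths at most $\delta(4/\delta)^{1/\theta}$, such that*

$$|\langle w,x\rangle-\langle\alpha(w),\beta(x)\rangle|\le\delta.$$

*Proof.* Extend $w$ to the real part of a complex functional of the same norm. Choose analytic $f$ and $g$ representing $x$ and this functional, with boundary norms at most $2$. Set $e^{\lambda\theta}=4/\delta$. The function $e^{\lambda(\zeta-\theta)}\langle g(\zeta),f(\zeta)\rangle$ is bounded and analytic, so its value at $\theta$ is its boundary average under harmonic measure.

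The left boundary contributes at most $4e^{-\lambda\theta}=\delta$ in magnitude. On the right boundary the norms are Euclidean. The real part of that contribution is therefore an $L_2$ inner product of a vector depending on $w$ and a vector depending on $x$. After balancing, each has squared length at most $4e^{\lambda(1-\theta)}$. $\square$

**Claim 3.5.** *For $0\le r<R\le1$, a $\theta$-Hilbertian norm has an $(r,R,p_1,p_2)$-sensitive family for hyperplane queries with $p_2\ge1/5$ and $\rho\le1-c_\theta(R-r)^{2/\theta}$.*

*Proof.* Normalize $\|w\|_*=1$. We may clip $b$ to $[-3,3]$, since otherwise every point is far both before and after cl"ipping. Put $\delta=(R-r)/3$. Pad $(\alpha(w),-b)$ and $(\beta(x),1)$, in separate new coordinates, to squared length $\Lambda=\delta(4/\delta)^{1/\theta}+9$.

The cosine $s$ of their angle has $|s|\le(r+\delta)/\Lambda$ for near pairs and $|s|\ge(r+2\delta)/\Lambda$ for far pairs. The H-Hash of [1] collides with probability $\frac14-\frac1{\pi^2}\arcsin^2s$. This gives $p_2\ge1/5$ and $p_1-p_2\ge(\delta/\pi\Lambda)^2$. $\square$

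Passing to an equivalent norm changes only the constants. Claim 3.5 thus covers the $\ell_p$ and Schatten-$p$ norms for fixed $1<p<\infty$. By [27], it also covers all absolute norms with a fixed modulus of convexity.

**Claim 3.6.** *For every $\theta$ and $R>0$ there are $r>0$ and $p_1>p_2>0$ such that every $\theta$-Hilbertian norm has a one-bit $(r,R,p_1,p_2)$-sensitive family for point queries.*

*Proof.* For a query $y$, choose $y^*$ with $\|y^*\|_*=\|y\|$ and $\langle y^*,y\rangle=\|y\|^2$. Set $D=\|x\|^2+\|y\|^2-2\langle y^*,x\rangle$. On the unit ball,

$$\|x\|^2+\|y\|^2-2\|(x+y)/2\|^2\ \le\ D\ \le\ 4\|x-y\|.$$

By uniform convexity, the left side is at least some $\gamma=\gamma(\theta,R)\in(0,1)$ when $\|x-y\|>R$. Take $r=\gamma/16$, and apply Lemma 3.4 with $\delta=\gamma/8$. The inner product of $(\|y\|^2,1,-2\alpha(y^*))$ and $(1,\|x\|^2,\beta(x))$ is at most $\gamma/2$ for near pairs and at least $3\gamma/4$ for far pairs. Pad the vectors to a common length, negate the first, and hash both by the sign of a shared Gaussian projection [28]. $\square$

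### 3.3 Uniformly Convex Norms from Scattered Matrices

**Definition 3.7.** *A finite real matrix $B$ is **scattered** if, for some $\Gamma\ge1$:*

1. *$B_{ui}=\Gamma\langle a_u,b_i\rangle$ for Euclidean vectors $a_u,b_i$ of length at most $1$;*
2. *for each integer $1\le k\le3\Gamma$, every submatrix with at most $k$ rows and at most $k$ columns has spectral norm at most $\sqrt k$.*

If the second condition holds for every $k$, the first is automatic for large $\Gamma$. The point of the next theorem is that its constant does not grow with $\Gamma$.

**Theorem 3.8.** *For every countable collection of scattered matrices there are a uniformly convex and uniformly smooth Banach space $E$ and a constant $C_0$ with the following property. Each $B$ in the collection can be written as $B_{ui}=\langle w_u,x_i\rangle$, where the $x_i\in E$ are linearly independent, $\|x_i\|\le1$, and $\|w_u\|_*\le C_0$.*

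*Proof.* Fix $B$, with row set $\mathcal U$ and column set $\mathcal I$. All constants in Steps 1–4 are absolute.

*Step 1: an auxiliary norm.* For a Euclidean vector $\xi$, write $A\xi=(\langle a_u,\xi\rangle)_u$. Define a Euclidean norm on $\mathbb R^{\mathcal U}$ by

$$\|y\|_H^2=\min\{\|\xi\|_2^2+\|s\|_2^2:\ y=A\xi+s\}.$$

Then $\|y\|_\infty\le\sqrt2\|y\|_H$ and $\|y\|_H\le\|y\|_2$, also after complexification. Let $Y$ be $[\ell_\infty,H]_{1/8}$ restricted to real vectors. By Fact 3.3,

$$\tfrac1{\sqrt2}\|y\|_\infty\le\|y\|_Y\le\|y\|_\infty^{7/8}\|y\|_H^{1/8}. \tag{2}$$

*Step 2: clipping.* For $v\in\mathbb R^{\mathcal I}$, obtain $\phi(v)$ by clipping each entry of $Bv$ to $[-\|v\|_2,\|v\|_2]$. Put $\psi(v)=Bv-\phi(v)$. Both maps commute with multiplication by real scalars.

Suppose $v$ has at most $k\le3\Gamma$ nonzero entries. Then fewer than $k$ entries of $Bv$ are clipped, since $k$ clipped entries would violate Definition 3.7. Applying that definition to the clipped rows gives

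$$\|\phi(v)\|_\infty\le\|v\|_2,\qquad\|\psi(v)\|_2\le\sqrt k\,\|v\|_2. \tag{3}$$

*Step 3: the twisting map.* Let $v_{[j]}$ keep the $2^j$ entries of $v$ of largest magnitude, with ties broken by index, and let $v_{[-1]}=0$. For $j\ge0$ the discarded entries have magnitude at most $2^{-3j/4}\|v\|_{4/3}$. Since $\|z\|_2^2\le\|z\|_\infty^{2/3}\|z\|_{4/3}^{4/3}$ for every $z$,

$$\|v-v_{[j]}\|_2\le2^{-j/4}\|v\|_{4/3}. \tag{4}$$

This also holds for $j=-1$. With $v^{(j)}=v_{[j]}-v_{[j-1]}$ and $J=\lfloor\log_2\Gamma\rfloor$, define

$$F(v)=\sum_{j=0}^J\phi(v^{(j)}).$$

The map $F$ commutes with real scalars. From (4) and $|B_{ui}|\le1$ we get, for every $v$ and every coordinate vector $e_i$,

$$\|F(v)\|_\infty\le8\|v\|_{4/3},\qquad F(e_i)=Be_i. \tag{5}$$

*Step 4: $F$ is nearly additive.* We claim that

$$\|F(v)+F(v')-F(v+v')\|_Y\le C\big(\|v\|_{4/3}+\|v'\|_{4/3}\big). \tag{6}$$

By scaling, it suffices to bound $\|F(x)+F(y)+F(z)\|_Y$ when $x+y+z=0$ and all three vectors have $\ell_{4/3}$-norm at most $1$.

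Put $t_j=x_{[j]}+y_{[j]}+z_{[j]}$. This vector has at most $3\cdot2^j$ nonzero entries. It is also minus the sum of the three discarded parts, so $\|t_j\|_2\le3\cdot2^{-j/4}$. For $0\le j\le J$,

$$x^{(j)}+y^{(j)}+z^{(j)}+t_{j-1}+(-t_j)=0. \tag{7}$$

Each of these five vectors has at most $3\cdot2^j\le3\Gamma$ nonzero entries and Euclidean length at most $4\cdot2^{-j/4}$.

Let $\Delta_j$ be the sum of their five images under $\phi$. By (7) and the linearity of $B$, it is also minus the sum of their images under $\psi$. Both bounds in (3) therefore apply:

$$\|\Delta_j\|_\infty\le C2^{-j/4},\qquad\|\Delta_j\|_2\le C2^{j/4}.$$

By (2), $\|\Delta_j\|_Y\le C2^{-3j/16}$. The terms involving $t_j$ telescope, so

$$F(x)+F(y)+F(z)=\sum_{j=0}^J\Delta_j+\phi(t_J).$$

For the last term, $\|\phi(t_J)\|_\infty\le3\cdot2^{-J/4}$. Moreover $\phi(t_J)=A\xi-\psi(t_J)$ with $\xi=\Gamma\sum_i(t_J)_ib_i$. Here $\|\xi\|_2\le\Gamma\|t_J\|_1\le C2^{5J/4}$, and so $\|\phi(t_J)\|_H\le C2^{5J/4}$ by (3). Now (2) gives $\|\phi(t_J)\|_Y\le C2^{-J/16}$. Summing proves (6).

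*Step 5: the space.* On $E_B=\mathbb R^{\mathcal U}\times\mathbb R^{\mathcal I}$ set

$$Q_B(y,v)=\|y-F(v)\|_Y+\|v\|_{4/3}.$$

By (6), this is a quasi-norm with an absolute constant. The subspace $\{v=0\}$ is isometric to $Y$, and the quotient by it is isometric to $\ell_{4/3}^{\mathcal I}$.

Let $E$ be the $\ell_2$-sum of the spaces $E_B$ over the collection. It is a complete quasi-normed space. The $\ell_2$-sum of the spaces $Y$ is a closed subspace, and the quotient is an $\ell_2$-sum of $\ell_{4/3}$ spaces. Both are uniformly convex, so Fact 3.2 gives the required equivalent norm on $E$.

Finally, take $x_i=(Be_i,e_i)\in E_B$, and let $w_u$ read the coordinate $y_u$ of the $E_B$ component. Then $\langle w_u,x_i\rangle=B_{ui}$. By (2) and (5), $Q_B(x_i)=1$ and

$$|y_u|\le\sqrt2\,\|y-F(v)\|_Y+\|F(v)\|_\infty\le8\,Q_B(y,v).$$

Rescaling the new norm finishes the proof. $\square$

### 3.4 A Scattered Matrix of Low Rank

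We now build a scattered matrix of rank at most $d$ whose large entries are hard to locate. Throughout, $d$ is large and

$$n=d^{1/4},\qquad\tau=d^{-3/8},\qquad r_d=d^{-1/16},\qquad\eta=d^{-1/20}.$$

Note that $\tau^2d=n$. Let $M=\lceil e^{6n}\rceil$ and $M'=\lceil e^{30n}\rceil$. We write $\mu$ for the uniform measure on any index set.

Call $g,z\in\{\pm1\}^d$ **near** if $|\langle g,z\rangle-\tau d|\le r_d\tau d/2$, and **far** if $\langle g,z\rangle\le\tau d/2$.

**Lemma 3.9.** *There are sign vectors $g_1,\dots,g_M$ and $z_1,\dots,z_{M'}$, the latter spanning $\mathbb R^d$, and a distribution $\nu$ on near pairs $(u,i)$ with $u$ uniform, such that:*

1. *The matrix $B_{ui}=\langle g_u,z_i\rangle/(80\tau d)$ is scattered.*
2. *For each $u$, all but a $2e^{-n/8}$ fraction of the $z_i$ are far from $g_u$.*
3. *For all $U\subseteq[M]$ and $I\subseteq[M']$, $\ \nu(U\times I)\le5\mu(U)\mu(I)^{1-\eta}+6e^{-3n}$.*
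4. *If $\mu(U)\ge e^{-2n}$, then at least $99\%$ of the indices $i$ satisfy $\nu(U\times\{i\})\ge0.98\,\mu(U)/M'$.*

*Proof.* Draw all vectors independently and uniformly. By Hoeffding's inequality, with high probability $|\langle g_u,g_{u'}\rangle|\le6\tau d$ for all $u\ne u'$. Fix such $g_u$. With high probability the $z_i$ span $\mathbb R^d$.

*Submatrices.* Take $\Gamma=1/\tau$, for which the first condition of Definition 3.7 holds. Let $G$ and $Z$ have $k\le3\Gamma$ rows each, chosen from the $g_u$ and the $z_i$. Gershgorin's theorem gives $\|G\|^2\le d+6k\tau d\le19d$. For fixed unit vectors $a,b$, Hoeffding's inequality then gives

$$\Pr\big[|a^TGZ^Tb|>40\sqrt k\,\tau d\big]\le2e^{-42kn}.$$

There are at most $(81MM')^k\le e^{37kn}$ ways to choose the rows and to choose $a,b$ from $\frac14$-nets of the sphere. The spectral norm is at most twice the maximum over these nets. Hence part 1 holds with high probability.

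*Moments.* Define

$$K_u(z)=e^{\tau\langle g_u,z\rangle}(\cosh\tau)^{-d}\cdot\mathbf 1[g_u,z\text{ are near}]\ \le\ e^{2n}.$$

Without the indicator, this is a probability density on the cube under which $\langle g_u,z\rangle$ has mean $\tau d+O(1)$ and variance at most $d$. Since $r_d\tau d=d^{9/16}$, Chebyshev's inequality gives $\mathbb EK_u=1-o(1)$ for uniform $z$.

Let $\ell=\lceil1/\eta\rceil$. We use $s^2/2-s^4/12\le\log\cosh s\le s^2/2$. For $k\le\ell$ distinct indices,

$$\mathbb E\prod_{j=1}^kK_{u_j}\le\frac{\exp\big(\tfrac{\tau^2}2\|\sum_jg_{u_j}\|_2^2\big)}{(\cosh\tau)^{kd}}\le\exp\big(3k^2\tau^3d+k\tau^4d\big)=1+o(1). \tag{8}$$

Put $f_U=\frac1M\sum_{u\in U}K_u$. Expand $f_U^\ell$, bound every repeated factor by $e^{2n}$, and apply (8) to the rest. Each successive index has at most $|U|$ new values and at most $\ell$ repeated values. Therefore

$$(\mathbb Ef_U^\ell)^{1/\ell}\le a_U:=2\big(\mu(U)+e^{-3n}\big).$$

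For $0<\sigma\le1$ and $\lambda=a_U\sigma^{-1/\ell}$, the bound $(f-\lambda)_+\le f^\ell/\lambda^{\ell-1}$ yields

$$\lambda\sigma+\mathbb E(f_U-\lambda)_+\le2a_U\sigma^{1-1/\ell}. \tag{9}$$

Also $\mathbb Ef_U=(1-o(1))\mu(U)$, and (8) gives $\mathbb Ef_U^2\le(1+o(1))\mu(U)^2+e^{-4n}\mu(U)$. So, uniformly over $\mu(U)\ge e^{-2n}$,

$$\Pr[f_U<0.99\mu(U)]=o(1). \tag{10}$$

*Passing to the sample.* For a fixed function with values in $[0,e^{2n}]$, its average over the $z_i$ is within $e^{-3n}$ of its mean, except with probability $2\exp(-2e^{20n})$. A union bound makes this true simultaneously for the functions

$$K_u,\qquad\mathbf 1[z\text{ is not far from }g_u],\qquad\mathbf 1[f_U<0.99\mu(U)],\qquad(f_U-\lambda)_+,$$

over all $u$, all $U$ and all $\sigma\in\{1/M',2/M',\dots,1\}$. The second function has mean at most $e^{-n/8}$, which proves part 2.

Let $\kappa_u\in[0.99,1.01]$ be the sample average of $K_u$, and set $\nu(u,i)=K_u(z_i)/(\kappa_uMM')$. Part 3 follows from $f_U\le\lambda+(f_U-\lambda)_+$ and (9) with $\sigma=\mu(I)$. Part 4 follows from (10). $\square$

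### 3.5 Recap: The Norms $X_d$

Apply Theorem 3.8 to the matrices of Lemma 3.9, for all large $d$ at once. For a given $d$, let $V\subseteq E_B$ be the span of the $x_i$, and let $\pi:V\to\mathbb R^d$ be the linear surjection with $\pi(x_i)=z_i$. We define $X_d$ by the quotient norm

$$\|z\|=\min\{\|x\|_E:\ x\in V,\ \pi(x)=z\}.$$

These norms inherit the moduli of convexity and smoothness of $E$, and $\|z_i\|\le1$.

On $V$ we have $\langle g_u,\pi(x)\rangle=80\tau d\,\langle w_u,x\rangle$. In addition, each $g_u$ is near some $z_i$. Hence

$$\tau d/2\le\|g_u\|_*\le80C_0\tau d.$$

We identify $u$ with the hyperplane $\langle g_u,z\rangle=\tau d$. By (1), near pairs are at distance at most $r_d$, and far pairs are at distance greater than the constant $\epsilon_0=1/(200C_0)$.

## 4 Results

We compare point and hyperplane queries in $X_d$, and then give the geometric consequences.

**Theorem 4.1.** *The norms $X_d$ have common moduli of convexity and smoothness. For all large $d$ and $d\le N\le\exp(d^{1/4}/10)$, the following hold.*

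**(a)** *For every $R>0$ there are $r>0$ and $p_1>p_2>0$, independent of $d$, and an $(r,R,p_1,p_2)$-sensitive family for point queries. Point $(r,R)$-search can be solved with $N^{O(1)}$ cells of $O(\log N)$ bits and one probe.*

**(b)** *Every $(r_d,\epsilon_0,p_1,p_2)$-sensitive family for hyperplane queries with $\exp(-d^{1/4}/20)\le p_2<1$ has $\rho\ge1-2d^{-1/20}$.*

**(c)** *Every bucket scheme for hyperplane $(r_d,\epsilon_0)$-search with at most $\exp(d^{1/4})$ buckets has expected cost at least $\frac1{10}N^{1-d^{-1/20}}$ on some input.*

**(d)** *Let $\mathcal F$ be any set of at most $2^s$ hash pairs, $s\ge1$, each taking at most $\exp(d^{1/4})$ values. For some database, every distribution over $\mathcal F$ that is $(r_d,\epsilon_0,p_1,p_2)$-sensitive for hyperplane queries and the points of that database has $p_1\le C(p_2+s/N)^{1-d^{-1/20}}$.*

**(e)** *Every cell-probe structure for hyperplane $(r_d,\epsilon_0)$-search has $t\lceil\log_2m\rceil>d^{1/4}$ or $t\omega>cN$.*

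Part (d) covers hash functions chosen after seeing the data, provided their descriptions are short. Part (b) also rules out an analogue of the embedding in [1], since any map to Euclidean point search with a dimension-free distance gap would yield a hyperplane hash.

**Point queries: proof of (a).** We use a standard fact [29]: for a quotient of a uniformly convex space, the map $L$ choosing the preimage of least norm is uniformly continuous on bounded sets. Indeed, if $\|z-z'\|\le\delta$, then $Lz$ and $Lz'$ have norms at most $\|z\|+\delta$, while their midpoint has norm at least $\|z\|-\delta$. Either both vectors are small, or uniform convexity makes them close.

Let $L_1:X_d\to V$ be this lifting for $\pi$. Let $L_2$ be the lifting for the quotient map $(y,v)\mapsto v$ on $E_B$, in the norm inherited from $E$. For $e=(y,v)$, define

$$\Psi(e)=(e-L_2v,\ v)\in W:=Y\oplus_2\ell_{4/3}^{\mathcal I}.$$

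Its inverse is $(y',v)\mapsto(y',0)+L_2v$. Thus $\Psi\circ L_1$ is bounded on the unit ball of $X_d$, and both it and its inverse $\pi\circ\Psi^{-1}$ are uniformly continuous. All these bounds are independent of $d$, because one norm equivalence on $E$ serves every $d$.

Since $\ell_{4/3}=[\ell_{14/11},\ell_2]_{1/8}$, the space $W$ is $\frac18$-Hilbertian. Rescale $\Psi\circ L_1$ into its unit ball and compose with the hash of Claim 3.6.

For the one-probe structure, concatenate $O(\log N)$ independent hash bits. For each possible query string, store the index of a point whose string agrees with it most often. Hoeffding's inequality and a union bound give correctness. $\square$

**Hash families: proof of (b).** Consider a hash pair with at most $e^n$ values. Let $U_j$ and $I_j$ be the query and point indices receiving value $j$. Lemma 3.9(3) and Jensen's inequality, with weights $\mu(U_j)$, give

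$$\Pr_\nu[\text{collision}]\le5\Big(\sum_j\mu(U_j)\mu(I_j)\Big)^{1-\eta}+6e^{-2n}. \tag{11}$$

The sum is the collision probability of independent uniform $u$ and $i$.

Given a sensitive family, concatenate $k$ copies so that $q=p_2^k\in[e^{-n/10},e^{-n/20}]$. Map the keys at random to $\lceil1/q\rceil$ values. By Lemma 3.9(2), an independent pair collides with probability at most $2q+2e^{-n/8}\le3q$. Averaging (11) gives

$$q^\rho=p_1^k\le16\,q^{1-\eta}.$$

Hence $\rho\ge1-\eta-56/n\ge1-2\eta$. $\square$

**Bucket schemes: proof of (c).** We use the following *planted input*. Draw $(u,i)\sim\nu$ and make $u$ the query. Put $z_i$ in a uniformly random database position, and fill the other positions with independent uniform members of $z_1,\dots,z_{M'}$. Except with probability $2Ne^{-n/8}=o(1)$, the planted position is the only correct answer.

Fix the buckets $U_j\times I_j$. Their expected cost on this input is at least

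$$T=\sum_j\mu(U_j)\big(1+(N-1)\mu(I_j)\big).$$

By Lemma 3.9(3) and the inequality $x^{1-\eta}\le1+x$, the success probability is at most

$$\sum_j\nu(U_j\times I_j)+o(1)\le\frac{5T}{(N-1)^{1-\eta}}+o(1).$$

Average over the choice of buckets and compare with $2/3$. $\square$

**Data-dependent hashing: proof of (d).** For $h\in\mathcal F$, let $U_h(i)$ be the set of queries colliding with $z_i$. Define

$$a_h(i)=\min\{1,\ M'\nu(U_h(i)\times\{i\})\},\qquad b_h(i)=\mu\{u\in U_h(i):g_u,z_i\text{ are far}\}.$$

For uniform $i$, (11) gives $\mathbb Ea_h\le5(\mathbb Eb_h+2e^{-n/8})^{1-\eta}+6e^{-2n}$.

Draw $N$ database points independently from the $z_i$, and write $\hat{\mathbb E}$ for their average. By Chernoff's bound, with probability at least $3/4$ every $h\in\mathcal F$ satisfies

$$\hat{\mathbb E}a_h\le2\mathbb Ea_h+Cs/N,\qquad\mathbb Eb_h\le2\hat{\mathbb E}b_h+Cs/N.$$

Then $\hat{\mathbb E}a_h\le C(\hat{\mathbb E}b_h+s/N)^{1-\eta}$ for all $h$. By Lemma 3.9(4), with high probability at least half of the database points also satisfy $M'\nu([M]\times\{i\})\ge0.98$.

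Fix a database with both properties. Under a sensitive distribution, the mean of $\hat{\mathbb E}a_h$ is at least $0.49p_1$, and the mean of $\hat{\mathbb E}b_h$ is at most $p_2$. Jensen's inequality completes the proof. $\square$

**General data structures: proof of (e).** Suppose $t\lceil\log_2m\rceil\le n$ and $t\omega\le cN$. Fix the randomness so that the structure succeeds on the planted input with probability at least $2/3$.

Regard a search as a conversation. The query side sends cell addresses and finally its answer, using at most $2n$ bits. The database side sends $t\omega$ bits. The transcripts partition $[M]\times[M']^N$ into rectangles $U\times\mathcal S$, each with one answer. A fixed database meets at most $2^{2n}$ rectangles, and a fixed query meets at most $2^{t\omega}$. So at least $98\%$ of the uniform measure lies in rectangles with

$$\mu(U)\ge2^{-2n}/100\ge e^{-2n},\qquad\mu(\mathcal S)\ge2^{-t\omega}/100.$$

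Fix such a rectangle, and call $i$ *good* if it satisfies Lemma 3.9(4) for $U$. All but an $e^{-\Omega(N)}$ fraction of databases have at least $0.98N+1$ good entries. If $c$ is small enough, these make up at least $99\%$ of $\mathcal S$.

The probability that the planted input has query in $U$, database $(i_1,\dots,i_N)$ and planted position $j$ is

$$\frac{\nu(U\times\{i_j\})}{N\,(M')^{N-1}}.$$

Sum this over those databases, and over their good positions other than the rectangle's answer. The total is at least $0.99\cdot0.98^2\,\mu(U)\mu(\mathcal S)$. Summing over rectangles, the structure misses the planted position with probability greater than $0.9$. This is a contradiction. $\square$

**Consequences for Banach space geometry.** Consider square matrices $T$ of norm at most $1$ on $\ell_1$ and $\ell_\infty$, and at most $\epsilon$ on $\ell_2$. Let $\Delta_E(\epsilon)$ be the supremum of their norms on $\ell_2(E)$. The space $E$ is *uniformly curved* if $\Delta_E(\epsilon)\to0$ as $\epsilon\to0$ [10].

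**Theorem 4.2.** *There is a uniformly convex and uniformly smooth Banach space that is not uniformly curved and that has, for every $m\ge2$, an $m$-dimensional subspace at Banach–Mazur distance at least $c\sqrt{m/\log m}$ from $\ell_2^m$.*

*Proof.* We apply Theorem 3.8 to the union of two families.

For each prime $p$, let $P$ be the incidence matrix of the projective plane of order $p$, with $m=p^2+p+1$ points. Two lines share one point, so the Gram matrix of a submatrix with at most $k$ rows and columns has row sums at most $2k$. Thus $P/\sqrt2$ is scattered. Put

$$T=\frac12\Big(\frac P{p+1}-\frac{\mathbf 1\mathbf 1^T}m\Big).$$

This is a contraction on $\ell_1$ and $\ell_\infty$. Since $PP^T=pI+\mathbf 1\mathbf 1^T$, its spectral norm is $\sqrt p/(2p+2)$, which tends to $0$. Yet for every $u$,

$$\Big\langle w_u,\sum_iT_{ui}x_i\Big\rangle=\frac1{2\sqrt2}\Big(1-\frac{p+1}m\Big)\ge\frac15.$$

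Hence $\Delta_E(\epsilon)\ge1/(5C_0)$ for all $\epsilon>0$.

Next, for each $m\ge2$, choose an $m\times m$ sign matrix $S$ with $\|S\|\le L\sqrt m$ whose $k\times k$ submatrices all have norm at most $L\sqrt{k\log m}$. For a large absolute constant $L$, a random matrix has these properties with positive probability, by Hoeffding's inequality and the net argument of Lemma 3.9. Then $B=S/(L\sqrt{\log m})$ is scattered.

Suppose the span of its vectors $x_i$ is at distance $D$ from $\ell_2^m$. Then $B_{ui}=\langle a_u,b_i\rangle$ for Euclidean vectors with $\|a_u\|_2\le C_0D$ and $\|b_i\|_2\le1$. Therefore

$$\frac{m^2}{L\sqrt{\log m}}=\sum_{u,i}S_{ui}\langle a_u,b_i\rangle\le L\sqrt m\cdot m\,C_0D,$$

which gives $D\ge c\sqrt{m/\log m}$. $\square$

**Conclusions.** Hyperplane hashing extends from Euclidean space to the classical uniformly convex norms. It does not follow from uniform convexity alone, even when point queries can be hashed. Our near-linear query bounds apply to hashing and bucket schemes; for unrestricted data structures we prove only a bound polynomial in $d$. We leave open whether the separation occurs in an efficiently computable norm, and whether some uniformly convex norm makes point search hard at every constant approximation factor.
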